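\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Communication Cost of Decentralized Inference for Spatial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large spatial datasets are often held by many machines that observe the same random field and can exchange only short messages. Decentralized algorithms for fitting covariance models to such data exist, but the accuracy attainable with a given amount of communication has been unknown. This paper determines it for the microergodic parameter of a Mat\'ern field of smoothness $\nu$ in dimension $d\le3$, with unknown range and nugget. If there are $N$ observations, each part of the domain is densely sampled by $\rho$ machines, and $B$ bits are sent in total, the minimax mean squared error is of order $1/M$, where
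\[
M=\min\Big\{N^{\frac{d}{2\nu+d}},\ \max\Big\{(N/\sqrt\rho)^{\frac{d}{2\nu+d}},\ (BN/\rho)^{\frac{d}{2\nu+2d}}\Big\}\Big\}.
\]
The result holds up to constants on networks of bounded diameter, once the budget allows a few numbers per machine. The lower bound holds on every network and allows unlimited interaction. It follows from a dimension-free inequality for the Fisher information that messages between machines with dependent data carry about the variance of a shared Gaussian field. An explicit method attains the rate without iteration and without exchanging locations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Satellites, monitoring stations and mobile sensors record the same physical fields on separate devices. Pooling the records can be costly, so there is much interest in fitting spatial models while the data stay where they are. The covariance parameters are the difficult part of this task. They describe how nearby observations vary together, and nearby observations may belong to different machines.

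Low-rank models provide one solution. \citet{KH17} used them to distribute the computation around a central server. \citet{Shi25a} removed the server by optimizing an evidence lower bound over a network, and proved that the covariance parameters are estimated at the rate $m^{-1/2}$ when a model of rank $m$ is correct. \citet{Shi25b} developed an asynchronous federated version and compared it with methods that ignore the dependence between machines. These methods exchange $m\times m$ matrices at every iteration. The works show that distributed inference is feasible, and they raise a basic question: how much communication does spatial dependence actually require, and how much accuracy is lost when less is available?

We study this question for the Mat\'ern model with a nugget, which is the model that low-rank methods usually approximate. On a fixed domain of dimension $d\le3$, the variance and range cannot be estimated separately, but their microergodic combination can \citep{Zhang04}. With all $N$ observations in one place, the benchmark for its squared error is $N^{-d/(2\nu+d)}$. This rate was found by \citet{CSY00} for the Ornstein--Uhlenbeck process and by \citet{TZB21} on grids under an eigenvalue assumption. Quadratic variation estimators for irregular designs were studied by \citet{LS23} and \citet{LSZ22}.

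Existing communication lower bounds do not answer the question. Most of them require the machines to be independent given the parameter \citep{BGMNW16,ZL18,BHO20,SVZ23}. For dependent data, \citet{HLPS19} solved the problem of estimating a correlation between two interacting parties, and \citet{RYA25} studied covariance matrices when the coordinates of independent replicates are split between agents. In the spatial problem there is one realization, the number of machines grows, and the informative part of the field lies below the noise level of each machine.

Our main contribution is the minimax rate as a joint function of the sample size, the bit budget and the spatial overlap $\rho$ of the machines. Put $m_*=N^{d/(2\nu+d)}$. The rate has three regimes. A few numbers per machine give the accuracy of a centralized sample of size $N/\sqrt\rho$, and further communication does not improve this order until the budget crosses a threshold. The error then decreases polynomially in the budget. It reaches the centralized order at $B\asymp\rho m_*$ bits. Under random partitioning this is $m_*$ bits per machine, whereas under area-based partitioning $O(\log N)$ bits per machine suffice. The lower bound rests on an information inequality with explicit constants, valid for every Gaussian field, every design and every interactive protocol.

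Section~\ref{sec:pre} sets up the problem and explains the obstacle to a lower bound. Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}

\subsection{Decentralized Protocols}

There are $J\ge2$ machines, placed at the vertices of a connected undirected network. Machine $j$ holds a nonempty data vector $\boldsymbol z_j$ and private random numbers. All machines share a random seed $\omega$ that is independent of the data.

In a \emph{protocol}, bits are sent one at a time. The seed and the earlier bits determine whether the protocol stops and, if not, which machine speaks. The next bit is a function of the speaker's data and random numbers, the seed and the earlier bits. The string of all bits is the \emph{transcript} $\Pi$, and the estimate is a function of $(\omega,\Pi)$. The protocol has \emph{budget} $B$ if the expected length of $\Pi$ is at most $B$ under every parameter value. The number of rounds is unrestricted.

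A protocol is \emph{decentralized} if each bit is addressed to one neighbor and each machine uses only the bits it has sent or received. Consensus and gradient methods with a fixed schedule and finite-precision messages are examples. Our lower bounds hold for all protocols, and our upper bounds use decentralized ones.

We need two standard facts. Given $\omega$, the probability of a transcript, or of any initial part of it, factorizes as
\begin{equation}\label{eq:rect}
\mathbb P(\Pi=\pi\mid \boldsymbol z_1,\ldots,\boldsymbol z_J,\omega)=\prod_{j=1}^J f_{j,\pi}(\boldsymbol z_j),\qquad 0\le f_{j,\pi}\le1,
\end{equation}
where $f_{j,\pi}$ is the probability that machine $j$ produces its own bits of $\pi$. Also, the possible transcripts form a prefix-free set given $\omega$, so the entropy satisfies $H(\Pi\mid\omega)\le B\log2$. Logarithms are natural unless a base is shown.

\subsection{The Spatial Model and Its Partition}

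Machine $j$ observes
\begin{equation}\label{eq:model}
z_{ji}=w(\mathbf s_{ji})+\varepsilon_{ji},\qquad i=1,\ldots,n_j,
\end{equation}
at fixed locations $\mathbf s_{ji}\in[0,1)^d$, and $N=\sum_jn_j$. The errors are independent $\mathcal N(0,\tau^2)$ variables. Independently of them, $w$ is a centered Gaussian field with Mat\'ern covariance
\begin{equation}\label{eq:matern}
c(\mathbf x)=\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa\|\mathbf x\|)^\nu\mathcal K_\nu(\kappa\|\mathbf x\|)
=\frac{\phi}{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-\kappa^2t}e^{-\|\mathbf x\|^2/(4t)}\,dt .
\end{equation}
Here $\kappa$ is the inverse range, and $\phi=\sigma^2\kappa^{2\nu}$ is the microergodic parameter to be estimated.

Call the numbers $1,1/2,1/4,\ldots$ and the cubes of the corresponding grids \emph{dyadic}. The domain is divided into dyadic \emph{tiles} of side $h_0$. Each tile is \emph{served} by exactly $\rho$ machines, and no other machine has a location in it. A machine may serve any number of tiles. We call $\rho$ the \emph{overlap}. Random partitioning corresponds to one tile and $\rho=J$, and area-based partitioning to $\rho=1$. Intermediate values describe, for example, overlapping satellite swaths. The network and the assignment of tiles are known to all machines.

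The topology enters through one number $\Lambda$. In general, $\Lambda$ is the diameter of the network. If the machines serving each tile induce a connected subnetwork, we take $\Lambda$ to be the smaller of the diameter and $\log_2(2\rho)$.

\subsection{Challenges from Spatial Dependence}\label{sec:challenge}

Given $w$, the machines are independent, and known inequalities limit what $\Pi$ reveals about $w$. This does not limit the information about $\phi$ in a useful way. If $\boldsymbol u\sim\mathcal N_p(\boldsymbol0,\phi\boldsymbol I)$ collects the fine-scale coefficients of the field, then the single number $\|\boldsymbol u\|^2$ says very little about $\boldsymbol u$ and is sufficient for $\phi$. One has to show that the machines cannot compute this number cheaply. Interaction makes this delicate, since the machines can first estimate the direction of $\boldsymbol u$ and then spend all remaining bits on that direction.

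\section{The Proposed Decentralized Method}\label{sec:method}

The method averages products of local contrasts. Contrasts that remove polynomials are the basis of quadratic variation estimators \citep{LS23,LSZ22}. What has to be chosen here is their scale and the number of machines that pool them.

Fix an integer $q>\nu+1$ and distinct points $\mathbf x_0,\ldots,\mathbf x_D\in(0,1)^d$ such that interpolation at $\mathbf x_1,\ldots,\mathbf x_D$ by polynomials of degree less than $q$ is uniquely solvable. Choose $2(D+1)$ disjoint dyadic cubes $E_l^+,E_l^-\subset[0,1)^d$ of side $c_0$, with $E_l^\pm$ inside the ball of radius $2\sqrt d\,c_0$ about $\mathbf x_l$. The constant $c_0$ and a constant $\gamma>0$ used below depend only on $(d,\nu)$ and are fixed in Lemma~\ref{le:contrast}.

Divide the domain into dyadic \emph{cells} of side $h\le h_0$, and put
\[
s_h=Nh^{2\nu+d}/\rho .
\]
Up to a constant, $s_h$ is the signal-to-noise ratio of one machine at scale $h$. For each cell, select $k$ disjoint groups of $g$ machines that serve its tile. We use two configurations: the \emph{local} one, with $(k,g)=(\rho,1)$, and the \emph{pooled} one, with $k=1$ and $g\le\rho$. The method has four steps.

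\medskip\noindent\textbf{Step 1: Form contrasts.}
Rescale a cell $Q$ to the unit cube. For each sign, a selected machine $j$ forms the empirical distribution $\mu_l$ of its locations in $E_l^\pm$ and the mean $\bar z_l$ of the corresponding observations. It finds the coefficients $\alpha_l$ for which the signed measure
\begin{equation}\label{eq:a}
a=\mu_0-\sum_{l=1}^D\alpha_l\mu_l
\end{equation}
integrates every polynomial of degree less than $q$ to zero. It then sets $U^\pm_{jQ}=h^{-\nu}(\bar z_0-\sum_l\alpha_l\bar z_l)$.

\medskip\noindent\textbf{Step 2: Round and pool.}
The machine computes the integer $X^\pm_{jQ}=\lfloor\sqrt{s_h}\,U^\pm_{jQ}+u\rfloor$, using a fresh uniform variable $u$ on $[0,1)$ each time. One member of each group $G$ collects
\[
\overline U^\pm_{GQ}=\frac1{g\sqrt{s_h}}\sum_{j\in G}X^\pm_{jQ}.
\]

\medskip\noindent\textbf{Step 3: Average the products.}
Along a spanning tree, the machines add up
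\begin{equation}\label{eq:T}
T=\frac{h^d}{k}\sum_Q\sum_G\overline U^+_{GQ}\,\overline U^-_{GQ},
\end{equation}
each rounding its own total to a multiple of $N^{-2}$. The two factors in a product use disjoint observations, so neither the nugget nor the rounding in Step 2 creates a bias.

\medskip\noindent\textbf{Step 4: Calibrate.}
The shared seed specifies an artificial Mat\'ern field with $\phi=\kappa=1$. Each machine evaluates it at its own locations, and Steps 1--3 are repeated on these values to give $\widetilde T$. The root of the tree computes
\begin{equation}\label{eq:est}
\widehat\phi=T/\max\{\widetilde T,\gamma\},
\end{equation}
projects it onto the parameter interval, and sends it back with precision $1/N$.

\begin{remark}[Locations]
The mean of $T$ depends on the relative positions of locations held by different machines. Step 4, a simple form of indirect inference \citep{GMR93}, removes this dependence without transmitting locations. If all locations are public, $\widetilde T$ can be replaced by its mean and no shared seed is needed.
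\end{remark}

\section{Theory}\label{sec:theory}

We begin with the information inequality (Theorem~\ref{thm:info}). We then bound the risk and cost of the method (Theorem~\ref{thm:method}) and show that the two bounds meet (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:cost}). The first theorem needs no assumption on the covariance function or the design. The others use the following two, in which
\[
m_*=N^{\frac d{2\nu+d}},\qquad m_0=(N/\sqrt\rho)^{\frac d{2\nu+d}},\qquad m_B=(BN/\rho)^{\frac d{2\nu+2d}},\qquad h_*=m_*^{-1/d}.
\]

\begin{assumption}\label{as:par}
The dimension is $d\le3$ and the smoothness $\nu>0$ is known. The unknown vector $(\phi,\kappa,\tau)$ ranges over a product $\Theta$ of compact subintervals of $(0,\infty)$, and the interval for $\phi$ has positive length.
\end{assumption}

\begin{assumption}\label{as:design}
The tiles satisfy $h_0\ge m_0^{-1/d}$. There are constants $c_1,c_2>0$ such that, for every dyadic cube $Q$ of side at least $c_0h_*$ inside a tile, each machine serving that tile has between $c_1N|Q|/\rho$ and $c_2N|Q|/\rho$ locations in $Q$.
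\end{assumption}

Throughout, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ depend only on $d,\nu,\Theta,c_1,c_2$.

\begin{remark}
Assumption~\ref{as:design} requires neither a grid nor a minimum spacing. Suppose that the locations are independent and uniform, and that each is assigned at random to a machine serving its tile. By Chernoff's bound, the counting condition then holds with probability tending to one if $N/\rho\ge Cm_*\log N$. When $\rho=J$, this asks that the local sample size exceed the effective rank $m_*$, as does the condition $m=o(n)$ of \citet{Shi25a}.
\end{remark}

\begin{theorem}[Information Inequality]\label{thm:info}
Let $\boldsymbol z=(\boldsymbol z_1^\top,\ldots,\boldsymbol z_J^\top)^\top\sim\mathcal N_N(\boldsymbol0,\phi(\boldsymbol L+\boldsymbol R)+\tau^2\boldsymbol I)$, where $\tau>0$, the matrices $\boldsymbol L$ and $\boldsymbol R$ are positive semidefinite, and $\boldsymbol L$ has rank at most $m$. Let $\boldsymbol R_{jj}$ be the diagonal block of $\boldsymbol R$ belonging to machine $j$, and put
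\[
s=\frac\phi{\tau^2}\max_j\|\boldsymbol R_{jj}\|_{\op},\qquad F=\frac\phi{\tau^2}\tr\boldsymbol R .
\]
For every protocol with budget $B$, the Fisher information of $(\omega,\Pi)$ about $\log\phi$ satisfies
\begin{equation}\label{eq:info}
\mathcal I_\Pi\le\frac m2+5sB+6sF .
\end{equation}
Moreover, the information in the full data, and hence $\mathcal I_\Pi$, is at most $m/2+F$.
\end{theorem}

The inequality holds for every split of the field into a low-rank part and a remainder. The low-rank part contributes at most $1/2$ per basis function. Each bit extracts from the remainder an amount proportional to $s$, the signal-to-noise ratio of a single machine. This is so even when the pooled signal-to-noise ratio, which can be $J$ times larger, far exceeds one. The term $sF$ accounts for quadratic forms that the machines can compute alone.

The proof has three ingredients. Integration by parts reduces the problem to the curvature of the log-likelihood of the transcript along the whitened posterior error. A fictitious replicate of one machine's data then separates that machine's curvature from the latent field. This step is suggested by the use of common randomness in \citet{HLPS19}. The error it leaves is controlled by revealing the data of a random fraction, at most $s$, of the machines. This is a version of the pinning argument of \citet{Mon08} and \citet{RT12}; see also \citet{Eld20}.

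\begin{theorem}[Risk and Cost]\label{thm:method}
Suppose that Assumptions~\ref{as:par} and \ref{as:design} hold. Let $h\in[h_*,h_0]$ be dyadic with $s_h\le2^{2\nu+d}$. In either configuration,
\[
\sup_\Theta\E(\widehat\phi-\phi)^2\le Ch^d\Big(1+\frac1{kgs_h}+\frac1{kg^2s_h^2}\Big),
\]
and the method is a decentralized protocol with budget $C\Lambda h^{-d}k(g-1)+CJ\log N$.
\end{theorem}

Thus the risk is of order $h^d$ in the local configuration when $s_h\ge\rho^{-1/2}$, and in the pooled configuration when $s_h\ge1/g$. The next theorem shows that one of these two choices is always optimal. Let $\mathcal R(B)$ be the infimum of $\sup_\Theta\E(\widehat\phi-\phi)^2$ over all decentralized protocols with budget $B$. The protocol may be tailored to the design.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Suppose that Assumptions~\ref{as:par} and \ref{as:design} hold, and let
\[
M(B)=\min\{m_*,\max\{m_0,m_B\}\}.
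\]
There is a constant $C_0$ such that, on every connected network and for every $B\ge C_0J\log N$,
\[
\frac c{M(B)}\le\mathcal R(B)\le\frac C{M(B/\Lambda)} .
\]
The lower bound holds for every $B>0$ and for all protocols, decentralized or not.
\end{theorem}

On networks of bounded diameter the two bounds agree up to constants, as summarized in Table~\ref{tab:rates}. These include stars, complete graphs and, with high probability, Erd\H os--R\'enyi graphs with a fixed connection probability. Under random partitioning, $\Lambda\le\log_2(2J)$ on every connected network, so the topology changes the necessary budget by at most a logarithmic factor.

\begin{table}[h]
\centering
\caption{Minimax mean squared error when $\Lambda$ is bounded and $B\ge C_0J\log N$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Total bits & Order of $\mathcal R(B)$ & Optimal configuration\\
\midrule
$B\le\sqrt\rho\,m_0$ & $(N/\sqrt\rho)^{-d/(2\nu+d)}$ & local\\
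$\sqrt\rho\,m_0\le B\le\rho m_*$ & $(BN/\rho)^{-d/(2\nu+2d)}$ & pooled, $g\asymp B/m_B$\\
$B\ge\rho m_*$ & $N^{-d/(2\nu+d)}$ & pooled, $g\asymp\rho$\\
\bottomrule
\end{tabular}
\end{table}

For example, take an exponential covariance in the plane, random partitioning, and $b=B/J$ bits per machine. The three rates are then $J^{1/3}N^{-2/3}$, $(bN)^{-2/5}$ and $N^{-2/3}$.

\begin{corollary}[Cost of Centralized Accuracy]\label{cor:cost}
Under Assumptions~\ref{as:par} and \ref{as:design}, the minimax risk with full access to the data is of order $1/m_*$. Along any sequence of designs and networks, the following hold.
\begin{enumerate}
\item[(a)] If $\rho$ is bounded, this order is attained with $O(J\log N)$ bits.
\item[(b)] If $\rho\to\infty$, attaining this order requires $\liminf B/(\rho m_*)>0$, and $O(\Lambda\rho m_*+J\log N)$ bits suffice.
\end{enumerate}
\end{corollary}

\begin{remark}[Cost analysis]
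The rate $m^{-1/2}$ of \citet{Shi25a} matches the centralized Mat\'ern rate when $m\asymp m_*$. At that rank, their algorithm sends at least of order $m_*^2$ numbers per machine in each iteration. By Corollary~\ref{cor:cost}, the whole computation needs of order $m_*$ bits per machine under random partitioning, up to the factor $\Lambda$, and only $O(\log N)$ under area-based partitioning. Their simulations show similar convergence under the two partitions. The difference between the partitions appears once messages are limited.
\end{remark}

\begin{remark}[Relation to independent data]
The scale $m_B$ is the effective dimension that arises in distributed nonparametric regression \citep{ZL18}, and a square-root gain from averaging local quadratic statistics arises in distributed signal detection \citep{SVZ23}. Those lower bounds concern recovering a signal or testing it against zero. Here two nonzero variances must be told apart, and the machines are dependent under both.
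\end{remark}

\section{Conclusion}\label{sec:conclusion}

The accuracy with which a network can estimate the Mat\'ern microergodic parameter is governed by the sample size, the bit budget and the overlap of the machines. A non-iterative method attains the optimal order, and on networks of bounded diameter no amount of interaction improves on it.

The results concern rates and do not identify the efficient constant. The upper bound assumes a centered field of known smoothness; the lower bound continues to hold when covariates or an unknown smoothness are added, since these only enlarge the model. Two cases remain open. One is whether the factor $\Lambda$ is needed on networks such as a path. The other is the rate when the machines are too sparse for Assumption~\ref{as:design}, where Theorem~\ref{thm:info} still applies but we have no matching method.

\begin{thebibliography}{99}\small
\bibitem[Barnes et al.(2020)]{BHO20} Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
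\bibitem[Barnes and \"Ozg\"ur(2021)]{BO21} Barnes, L. P. and \"Ozg\"ur, A. (2021). Fisher information and mutual information constraints. arXiv:2102.05802.
\bibitem[Braverman et al.(2016)]{BGMNW16} Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proc. STOC}.
\bibitem[Chen et al.(2000)]{CSY00} Chen, H.-S., Simpson, D. G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. \emph{Statist. Sinica} 10, 141--156.
\bibitem[Dupont and Scott(1980)]{DS80} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.
\bibitem[Eldan(2020)]{Eld20} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.
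\bibitem[Gill and Levit(1995)]{GL95} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Gouri\'eroux et al.(1993)]{GMR93} Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics} 8.
\bibitem[Hadar et al.(2019)]{HLPS19} Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proc. STOC}. arXiv:1901.09100.
\bibitem[Katzfuss and Hammerling(2017)]{KH17} Katzfuss, M. and Hammerling, D. (2017). Parallel inference for massive distributed spatial data using low-rank models. \emph{Stat. Comput.} 27.
\bibitem[Li et al.(2022)]{LSZ22} Li, C., Sun, S. and Zhu, Y. (2022). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. arXiv:2207.10239.
\bibitem[Loh and Sun(2023)]{LS23} Loh, W.-L. and Sun, S. (2023). Estimating the parameters of some common Gaussian random fields with nugget under fixed-domain asymptotics. \emph{Bernoulli} 29.
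\bibitem[Montanari(2008)]{Mon08} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.
\bibitem[Raghavendra and Tan(2012)]{RT12} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}.
\bibitem[Rahmani et al.(2025)]{RYA25} Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.
\bibitem[Shi et al.(2025a)]{Shi25a} Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025a). Decentralized inference for spatial data using low-rank models. arXiv:2502.00309.
\bibitem[Shi et al.(2025b)]{Shi25b} Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025b). Scalable asynchronous federated modeling for spatial data. arXiv:2510.01771.
\bibitem[Szab\'o et al.(2023)]{SVZ23} Szab\'o, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.} 51. arXiv:2202.00968.
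\bibitem[Tang et al.(2021)]{TZB21} Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{J. R. Stat. Soc. B} 83. arXiv:1908.05726.
\bibitem[Zhang(2004)]{Zhang04} Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.
\bibitem[Zhu and Lafferty(2018)]{ZL18} Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. \emph{Proc. ICML}. arXiv:1803.01302.
\end{thebibliography}

\newpage
\part*{Supplementary Material}
\renewcommand{\thesection}{S\arabic{section}}\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}\setcounter{equation}{0}

Section~\ref{sec:proofs} derives the theorems from the five lemmas of Section~\ref{sec:tech}. The core of the lower bound is Lemmas~\ref{le:variance} and \ref{le:pinning}. From here on, vectors and matrices are written in ordinary type.

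\section{Proofs of Theorems \ref{thm:info}--\ref{thm:minimax}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Write $L=L_0L_0^\top$ with $L_0\in\R^{N\times m}$, and represent the data as
\[
z=\sqrt\phi\,(L_0\eta+R^{1/2}\xi)+\tau Z,
\]
where $\eta\in\R^m$ and $\xi,Z\in\R^N$ are independent standard Gaussian vectors. Given $\sqrt\phi\,(\eta,\xi)$, the law of $(\omega,\Pi)$ does not involve $\phi$. Hence the score of $(\omega,\Pi)$ for $\log\phi$ is the conditional expectation of
\[
\tfrac12(\|\eta\|^2-m)+\tfrac12(\|\xi\|^2-N)
\]
given $(\omega,\Pi)$. Conditioning also on $\eta$ can only increase its second moment. The two resulting terms are orthogonal, because $\xi$ is independent of $\eta$. Therefore
\begin{equation}\label{eq:split}
\mathcal I_\Pi\le\frac m2+\frac14\,\E\big(\E[\|\xi\|^2-N\mid\eta,\omega,\Pi]\big)^2 .
\end{equation}

Let $A_j$ consist of the rows of $\tau^{-1}\sqrt\phi\,R^{1/2}$ that belong to machine $j$. Then $\|A_j\|_{\op}^2\le s$ and $\sum_j\|A_j\|_F^2=F$. Given $(\eta,\omega)$, the vector $z_j$ is a function of $Y_j=A_j\xi+Z_j$. Let $\Pi_t$ be the first $t$ bits of $\Pi$, or all of $\Pi$ if it is shorter. By \eqref{eq:rect}, Lemma~\ref{le:pinning} applies to $\Pi_t$ conditionally on $(\eta,\omega)$. Its bound is linear in the entropy, and $H(\Pi_t\mid\eta,\omega)\le B\log2$. Averaging over $(\eta,\omega)$ and letting $t\to\infty$, by martingale convergence, bounds the expectation in \eqref{eq:split} by $28sB\log2+24sF$. Since $7\log2<5$, this proves \eqref{eq:info}.

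For the full data, \eqref{eq:split} holds with $z$ in place of $\Pi$, and \eqref{eq:full} below bounds the expectation by $2F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:method}]
Since $h\ge h_*$, we have $s_h\ge1/\rho\ge1/N$.

\medskip\noindent\emph{Part 1: Mean and variance of $T$.}
Write $\overline U^\pm_{GQ}=S^\pm_{GQ}+e^\pm_{GQ}$ with $S^\pm_{GQ}=\E[\overline U^\pm_{GQ}\mid w]$. The rounding in Step 2 is unbiased, so $S^\pm_{GQ}$ is the average over $j\in G$ of the contrasts applied to $w$.

By Assumption~\ref{as:design}, each $\bar z_l$ averages at least $c_1N(c_0h)^d/\rho$ observations. The coefficients $\alpha_l$ are bounded, so the noise in $U^\pm_{jQ}$ has variance at most $C/s_h$. Rounding adds at most $1/s_h$. Different triples $(G,Q,\pm)$ use disjoint observations. Given $w$, the errors $e^\pm_{GQ}$ are therefore independent and centered, with variance at most $C/(gs_h)$.

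By \eqref{eq:mean} in Lemma~\ref{le:contrast},
\begin{equation}\label{eq:ET}
\E T=\phi\,\overline{\mathcal G}+O(h^2),
\end{equation}
where $\overline{\mathcal G}\in[\gamma,C]$ is an average of values $\mathcal G(a,a')$ and does not depend on $(\phi,\kappa,\tau)$.

By \eqref{eq:decay}, two of the Gaussian variables $S^\pm_{GQ}$ whose cells are at distance $rh$ have covariance at most $C(1+r)^{-2}$ in absolute value. By Isserlis' formula, the covariance of two products $S^+S^-$ is then at most $C(1+r)^{-4}$ in absolute value. This is summable over the cells because $d\le3$. Hence $\Var(\E[T\mid w])\le Ch^d$. Given $w$, the $kh^{-d}$ products in \eqref{eq:T} are independent, so
\[
\E\Var(T\mid w)\le\frac{Ch^d}k\Big(\frac1{gs_h}+\frac1{g^2s_h^2}\Big).
\]
The squared bias in \eqref{eq:ET} is $O(h^4)$, and the rounding in Step 3 changes $T$ by at most $J/N^2\le1/N$. Both contributions to the squared error are $O(h^d)$. Thus $\E(T-\phi\overline{\mathcal G})^2$ obeys the bound stated in the theorem.

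\medskip\noindent\emph{Part 2: Calibration.}
The same argument, with $\phi=\kappa=1$ and no nugget, gives the same bound for $\E(\widetilde T-\overline{\mathcal G})^2$. Since $\overline{\mathcal G}\ge\gamma$,
\[
\Big|\frac T{\max\{\widetilde T,\gamma\}}-\phi\Big|\le\frac{|T-\phi\overline{\mathcal G}|+\phi|\widetilde T-\overline{\mathcal G}|}\gamma .
\]
Projection does not increase the error, and the final rounding adds at most $1/N$. This proves the risk bound.

\medskip\noindent\emph{Part 3: Cost.}
Send the messages in a fixed order, and encode each integer $x$ by a prefix-free code of length at most $C\log(2+|x|)$. By Jensen's inequality, a random integer $X$ then costs at most $C\log(2+\E|X|)$ bits on average.

In Step 2, $\E(X^\pm_{jQ})^2\le C(s_h+1)\le C$. Relaying each integer to the collecting machine along a shortest path costs at most $C(g-1)$ times the diameter for each group and cell. If the machines serving the tile induce a connected subnetwork, we may instead take the pooled group to be a subtree with $g$ vertices and add along it. Each of its $g-1$ edges carries an integer of mean absolute value at most $C\rho$, at a cost of $C\log_2(2\rho)$. Step 2 therefore costs at most $C\Lambda h^{-d}k(g-1)$.

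In Step 3, each partial sum is $N^{-2}$ times an integer of mean absolute value at most $CN^2(1+1/s_h)\le CN^3$. This step and the final broadcast cost at most $CJ\log N$. Step 4 repeats Steps 2 and 3 and obeys the same bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put $\beta=2\nu/d$, so that
\begin{equation}\label{eq:scales}
m_*^{1+\beta}=N,\qquad m_0^{2+2\beta}=N^2/\rho,\qquad m_B^{2+\beta}=BN/\rho .
\end{equation}
For $M\in[m_0,m_*]$, let $h(M)$ be the smallest dyadic number that is at least $M^{-1/d}$. Then $h=h(M)$ satisfies $h_*\le h\le h_0$, $2^{-d}M\le h^{-d}\le M$ and $1/\rho\le s_h\le2^{2\nu+d}$.

\medskip\noindent\emph{Part 1: Lower bound.}
Fix $\kappa$ and $\tau$, and let $M=M(B)$ and $h=h(M)$. By Assumption~\ref{as:design}, a machine has at most $c_2Nh^d/\rho$ locations in a cell. Lemma~\ref{le:split} gives a split to which Theorem~\ref{thm:info} applies with
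\[
m\lesssim M,\qquad s\lesssim(N/\rho)M^{-1-\beta},\qquad F\lesssim NM^{-\beta}.
\]
If $M=m_*$, then $F\lesssim M$ by \eqref{eq:scales}, and $\mathcal I_\Pi\le m/2+F\lesssim M$. Otherwise $M=\max\{m_0,m_B\}$, and \eqref{eq:scales} gives
\[
sB\lesssim m_B^{2+\beta}M^{-1-\beta}\le M,\qquad sF\lesssim m_0^{2+2\beta}M^{-1-2\beta}\le M .
\]
So $\mathcal I_\Pi\lesssim M$ in both cases, uniformly in $\phi$.

The law of $(\omega,\Pi)$ is the image of a smooth, nondegenerate Gaussian family under a fixed Markov kernel, so the van Trees inequality \citep{GL95} applies. With the squared cosine prior on the interval $[\phi_-,\phi_+]$ for $\phi$, it reads
\[
\sup_\phi\E(\widehat\phi-\phi)^2\ge\Big\{\sup_\phi\frac{\mathcal I_\Pi}{\phi^2}+\frac{4\pi^2}{(\phi_+-\phi_-)^2}\Big\}^{-1}.
\]
The right side is at least $c/M$, since $M\ge1$.

\medskip\noindent\emph{Part 2: Upper bound.}
Let $M=M(\epsilon B/\Lambda)$, where $\epsilon\in(0,1)$ is a constant to be chosen, and let $h=h(M)$. Since $M\ge\epsilon M(B/\Lambda)$, it suffices to attain risk $Ch^d$ within the budget.

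If $M=m_0$, then $s_h\ge\rho^{-1/2}$. By Theorem~\ref{thm:method}, the local configuration has risk at most $Ch^d$ and budget $CJ\log N$.

If $M>m_0$, then $M^{2+\beta}\le\epsilon BN/(\Lambda\rho)$. Use the pooled configuration with $g=\lceil1/s_h\rceil$, which satisfies $g\le\rho$ and $g\le C/s_h$. Its risk is at most $Ch^d$, and the first term of its budget is at most
\[
C\Lambda h^{-d}/s_h\le C\Lambda\rho M^{2+\beta}/N\le C\epsilon B .
\]
Choose $\epsilon$ so that this is at most $B/2$, and $C_0$ so that the term $CJ\log N$ is at most $B/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
The case $M=m_*$ of the lower bound uses only the information in the full data, so it applies to centralized estimators. The upper bound with $B=\Lambda\rho m_*+C_0J\log N$ matches it. If $\rho$ is bounded, then $m_0\asymp m_*$, which gives (a). If $\rho\to\infty$, then $m_0/m_*\to0$. A risk of order $1/m_*$ then forces $m_B/m_*=\{B/(\rho m_*)\}^{1/(2+\beta)}$ to stay away from zero, which gives (b).
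\end{proof}

\section{Technical Lemmas}\label{sec:tech}

\subsection{Lemmas on a Shared Gaussian Vector}

These lemmas do not involve the spatial model. Let $\xi\in\R^p$ and $Z_1,\ldots,Z_J$ be independent standard Gaussian vectors, and let
\[
Y_j=A_j\xi+Z_j,\qquad\|A_j\|_{\op}^2\le s,\qquad F=\sum_j\|A_j\|_F^2 .
\]
We take $s>0$, the case $s=0$ being trivial. Let $\Pi$ take finitely many values, with entropy $H$, and suppose that
\begin{equation}\label{eq:rect2}
\mathbb P(\Pi=\pi\mid\xi,Y)=c_\pi\prod_jf_{j,\pi}(Y_j),\qquad c_\pi,f_{j,\pi}\in[0,1].
\end{equation}
We also use replicates $\widetilde Y_j=A_j\xi+\widetilde Z_j$, where the standard Gaussian vectors $\widetilde Z_j$ are independent of each other and of $(\xi,Y,\Pi)$. We first record four facts.

\medskip\noindent\emph{Information.}
Put $I_j=I(Y_j;\Pi\mid\xi)$. The $Y_j$ are independent given $\xi$, so
\begin{equation}\label{eq:sumI}
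\sum_jI_j\le I(Y;\Pi\mid\xi)\le H .
\end{equation}

\noindent\emph{Conditional moments.}
For a standard Gaussian vector $X$ and any random element $U$,
\begin{equation}\label{eq:maxent}
\E\|\E[X\mid U]\|^2=\E\tr\{I-\Cov(X\mid U)\}\le-\E\log\det\Cov(X\mid U)\le2I(X;U).
\end{equation}
The first inequality is $1-\lambda\le-\log\lambda$. The second holds because the Gaussian law maximizes entropy for a given covariance.

\medskip\noindent\emph{Full data.}
Let $\lambda_i$ be the eigenvalues of $\sum_jA_j^\top A_j$. The covariance of $\xi$ given $Y$ is deterministic, and $\E[\xi\mid Y]$ is a Gaussian vector whose covariance has eigenvalues $\lambda_i/(1+\lambda_i)$. Hence
\begin{equation}\label{eq:full}
\Var(\E[\|\xi\|^2\mid Y])=2\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}\Big)^2\le2F .
\end{equation}

\noindent\emph{The posterior.}
By \eqref{eq:rect2}, the $Z_j$ remain independent given $(\xi,\Pi)$. Define
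\[
b_j=\E[Z_j\mid\xi,\Pi],\qquad D_j=I-\Cov(Z_j\mid\xi,\Pi).
\]
Fix a value $\pi$ of positive probability, and let $\ell_j(x)=\E f_{j,\pi}(A_jx+Z_j)$. The posterior density of $\xi$ is proportional to $e^{-V}$, where $V(x)=\|x\|^2/2-\sum_j\log\ell_j(x)$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:V}
\nabla V(\xi)=\xi-\sum_jA_j^\top b_j,\qquad\nabla^2V(\xi)=I+\sum_jA_j^\top D_jA_j .
\end{equation}
These derivatives grow at most polynomially. Indeed, $f_{j,\pi}$ has positive integral over some ball, so $-\log\ell_j(x)=O(1+\|x\|^2)$. The conditional law of $Z_j$ has density at most $1/\ell_j(x)$ with respect to its prior law, so Jensen's inequality gives
\[
\E[\|Z_j\|^2\mid\xi=x,\Pi=\pi]\le4\log\big\{\E e^{\|Z_j\|^2/4}/\ell_j(x)\big\}=O(1+\|x\|^2).
\]
Since also $e^{-V(x)}\le e^{-\|x\|^2/2}$, the integrations by parts below have no boundary terms. Write $\mu=\E[\xi\mid\Pi]$ and $\Sigma=\Cov(\xi\mid\Pi)$; the latter is positive definite.

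The first lemma combines the Cram\'er--Rao inequality with a bound of the type proved by \citet{BO21}.

\begin{lemma}[Posterior Precision]\label{le:precision}
$\E\tr(\Sigma^{-1}-I)\le2sH$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E[(\xi-\mu)\nabla V^\top\mid\Pi]=I$. Expanding the nonnegative quantity $\E[\|\nabla V-\Sigma^{-1}(\xi-\mu)\|^2\mid\Pi]$ then shows that $\tr\Sigma^{-1}\le\E[\|\nabla V\|^2\mid\Pi]$.

We have $\E[b_j\xi^\top]=\E[Z_j\xi^\top]=0$. For $i\ne j$, conditional independence gives $\E[b_ib_j^\top]=\E[Z_iZ_j^\top]=0$. By \eqref{eq:V},
\[
\E\|\nabla V\|^2=p+\sum_j\E\|A_j^\top b_j\|^2\le p+s\sum_j\E\|b_j\|^2 .
\]
Finally, $\E\|b_j\|^2\le2I(Z_j;\xi,\Pi)=2I_j$ by \eqref{eq:maxent}, and \eqref{eq:sumI} completes the proof.
\end{proof}

\begin{lemma}[Posterior Variance of the Norm]\label{le:variance}
Let $\Sigma_j=\Cov(\xi\mid\Pi,Y_j,\widetilde Y_j)$ and $\delta_j=\E[\log\det\Sigma-\log\det\Sigma_j]$. Then
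\[
\Var(\E[\|\xi\|^2\mid\Pi])\le10sH+2s\sum_j\delta_j .
\]
\end{lemma}

\begin{proof}
\emph{Part 1: Reduction to curvature.}
Let
\[
v=\Sigma^{-1/2}(\xi-\mu),\qquad S=v^\top\nabla V-\tr\Sigma^{-1/2}.
\]
For a smooth function $f$ of $\xi$ that grows polynomially together with its gradient, integration by parts gives $\E[Sf\mid\Pi]=\E[v^\top\nabla f\mid\Pi]$. Taking $f=1$, $f=\|\xi\|^2$ and $f=S$ in turn yields
\[
\E[S\mid\Pi]=0,\qquad\E[S\|\xi\|^2\mid\Pi]=2\tr\Sigma^{1/2},\qquad\E[S^2\mid\Pi]=\E[v^\top\nabla^2V\,v\mid\Pi]+\tr\Sigma^{-1}.
\]
The last identity uses $\E[(\xi-\mu)^\top\Sigma^{-1}\nabla V\mid\Pi]=\tr\Sigma^{-1}$.

Put $T_j=\E[v^\top A_j^\top D_jA_jv]$. Apply the inequality $\Var(f)\ge2\Cov(f,S)-\Var(S)$ to $f=\|\xi\|^2$ conditionally on $\Pi$. With \eqref{eq:V} and $\E\|v\|^2=p$, this gives
\[
\E\Var(\|\xi\|^2\mid\Pi)\ge\E\tr(4\Sigma^{1/2}-I-\Sigma^{-1})-\sum_jT_j .
\]
Subtract this from $\Var\|\xi\|^2=2p$. The arithmetic--geometric mean inequality gives $2\sqrt\lambda+1/\lambda\ge3$, that is, $3-4\sqrt\lambda+1/\lambda\le3(1/\lambda-1)$ for $\lambda>0$. By Lemma~\ref{le:precision},
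\begin{equation}\label{eq:curv}
\Var(\E[\|\xi\|^2\mid\Pi])\le3\,\E\tr(\Sigma^{-1}-I)+\sum_jT_j\le6sH+\sum_jT_j .
\end{equation}

\medskip\noindent\emph{Part 2: Separating $D_j$ from $\xi$.}
Fix $j$, and let
\[
W=(Y_j+\widetilde Y_j)/\sqrt2,\qquad X=(Y_j-\widetilde Y_j)/\sqrt2=(Z_j-\widetilde Z_j)/\sqrt2 .
\]
The vector $X$ is standard Gaussian and independent of $(\xi,W,(Y_i)_{i\ne j})$. By \eqref{eq:rect2}, its density given $(\xi,W,\Pi)$ is proportional to
\[
e^{-\|x\|^2/2}f_{j,\Pi}\big((W+x)/\sqrt2\big),
\]
which does not involve $\xi$. Thus $\Cov(X\mid\xi,W,\Pi)$ equals $\Gamma:=\Cov(X\mid W,\Pi)$.

Since $\widetilde Z_j$ is independent of $(\xi,Z_j,\Pi)$, we also have $\Cov(X\mid\xi,\Pi)=I-D_j/2$. The law of total covariance now gives
\[
D_j\preceq2\,\E[I-\Gamma\mid\xi,\Pi].
\]
Put $P=A_j/\sqrt s$ and $\Gamma'=I-P^\top P+P^\top\Gamma P$. Because $v$ is a function of $(\xi,\Pi)$,
\begin{equation}\label{eq:Tj}
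T_j\le2s\,\E[v^\top(I-\Gamma')v]=2s\{p-\E\tr(\Omega\Gamma')\},\qquad\Omega:=\E[vv^\top\mid\Pi,Y_j,\widetilde Y_j].
\end{equation}
The equality holds because $\Gamma'$ is a function of $(\Pi,Y_j,\widetilde Y_j)$.

\medskip\noindent\emph{Part 3: Determinants.}
The matrices $\Omega$ and $\Gamma'$ are positive definite, so $\Omega\Gamma'$ has positive eigenvalues and
\[
p-\tr(\Omega\Gamma')\le-\log\det\Omega-\log\det\Gamma' .
\]
Since $\Omega\succeq\Sigma^{-1/2}\Sigma_j\Sigma^{-1/2}$, we have $-\E\log\det\Omega\le\delta_j$.

For the other term, recall that $\|P\|_{\op}\le1$. Let $X'=P^\top X+(I-P^\top P)^{1/2}Z'$, where $Z'$ is a new independent standard Gaussian vector. Then $X'$ is standard Gaussian and $\Cov(X'\mid W,\Pi)=\Gamma'$. By \eqref{eq:maxent}, data processing, and the independence of $X$ from $(\xi,W)$,
\[
-\E\log\det\Gamma'\le2I(X;W,\Pi)\le2I(X;\Pi\mid\xi,W)\le2I(Y_j,\widetilde Y_j;\Pi\mid\xi)=2I_j .
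\]
Hence \eqref{eq:Tj} gives $T_j\le2s\delta_j+4sI_j$. Insert this in \eqref{eq:curv} and use \eqref{eq:sumI}.
\end{proof}

The quantity $\delta_j$ measures how much the data of machine $j$ add to the transcript. It can exceed what those data reveal alone, because the transcript may contain messages that only machine $j$ can decode. The next lemma removes this term.

\begin{lemma}[Pinning]\label{le:pinning}
$\Var(\E[\|\xi\|^2\mid\Pi])\le28sH+24sF$.
\end{lemma}

\begin{proof}
If $s>1$, the claim follows from \eqref{eq:full}, since $\Pi$ is independent of $\xi$ given $Y$. Assume $s\le1$.

\medskip\noindent\emph{Part 1: Revealing a fixed set of machines.}
For $G\subset\{1,\ldots,J\}$, let $\mathcal Y_G=(Y_j,\widetilde Y_j)_{j\in G}$ and $F_G=\sum_{j\in G}\|A_j\|_F^2$. Gaussian conditioning gives
\[
\xi=\E[\xi\mid\mathcal Y_G]+K_G^{1/2}\zeta,\qquad K_G=\Big(I+2\sum_{j\in G}A_j^\top A_j\Big)^{-1},
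\]
where $\zeta$ is standard Gaussian and independent of $\mathcal Y_G$. The cross-covariance of $\xi$ and $\zeta$ is $K_G^{1/2}$, so $\Cov(\|\xi\|^2,\|\zeta\|^2)=2\tr K_G$. Therefore
\begin{equation}\label{eq:replace}
\E(\|\xi\|^2-\|\zeta\|^2)^2=4\tr(I-K_G)\le8F_G .
\end{equation}

Condition on $\mathcal Y_G$. Up to known shifts, the machines $j\notin G$ observe $A_jK_G^{1/2}\zeta+Z_j$, and $\|A_jK_G^{1/2}\|_{\op}^2\le s$. The factorization \eqref{eq:rect2} persists, with the factors for $j\in G$ absorbed into $c_\pi$. Lemmas~\ref{le:precision} and \ref{le:variance} therefore apply to $\zeta$ in the conditional model, where the entropy of $\Pi$ is at most $H$ on average.

Define
\[
\psi(G)=-\E\log\det\Cov(\xi\mid\Pi,\mathcal Y_G).
\]
By the law of total covariance and the concavity of $\log\det$, the function $\psi$ is nonnegative and increasing in $G$. Lemma~\ref{le:precision} and the inequality $-\log\lambda\le1/\lambda-1$ give
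\begin{equation}\label{eq:psi}
\psi(G)=-\log\det K_G-\E\log\det\Cov(\zeta\mid\Pi,\mathcal Y_G)\le2F_G+2sH .
\end{equation}
Differences of log-determinants are unchanged by an invertible linear change of variable. The quantity $\delta_j$ of the conditional model thus has mean $\psi(G\cup\{j\})-\psi(G)$. Write
\[
\Delta(G)=\sum_{j\notin G}\{\psi(G\cup\{j\})-\psi(G)\}.
\]
Jensen's inequality, \eqref{eq:replace} and Lemma~\ref{le:variance} now yield, for every $G$,
\begin{align}
\Var(\E[\|\xi\|^2\mid\Pi])&\le2\,\E(\|\xi\|^2-\|\zeta\|^2)^2+2\,\E\big(\E[\|\zeta\|^2-p\mid\Pi,\mathcal Y_G]\big)^2\notag\\
&\le16F_G+20sH+4s\Delta(G).\label{eq:fixedG}
\end{align}

\medskip\noindent\emph{Part 2: Choosing the set at random.}
Let $G_t$ contain each machine independently with probability $t$, and let $\Psi(t)=\E\psi(G_t)$. This is a polynomial in $t$, and the monotonicity of $\psi$ gives
\[
\Psi'(t)=\sum_j\E[\psi(G_t\cup\{j\})-\psi(G_t\setminus\{j\})]\ge\E\Delta(G_t).
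\]
We have $\Psi(0)\ge0$, and $\Psi(s)\le2sF+2sH$ by \eqref{eq:psi}. By the mean value theorem, $\Psi'(t)\le2(F+H)$ for some $t\in(0,s)$. For this $t$ we also have $\E F_{G_t}\le sF$. Averaging \eqref{eq:fixedG} over $G=G_t$ gives the bound
\[
16sF+20sH+8s(F+H)=28sH+24sF .\qedhere
\]
\end{proof}

\subsection{Lemmas on the Mat\'ern Field}

\begin{lemma}[Low-Rank Split]\label{le:split}
Let $h$ be dyadic, and suppose that every machine has at most $n_h$ locations in each dyadic cell of side $h$. Then the covariance matrix of $w$ at the $N$ locations equals $\phi(L+R)$, where $L$ and $R$ are positive semidefinite, do not depend on $\phi$, and satisfy
\[
\operatorname{rank}L\le Ch^{-d},\qquad\max_j\|R_{jj}\|_{\op}\le Cn_hh^{2\nu},\qquad\tr R\le CNh^{2\nu}.
\]
\end{lemma}

\begin{proof}
Let $r=\nu+d/2$, and let $\mathcal H$ be the reproducing kernel Hilbert space on $\R^d$ of \eqref{eq:matern} with $\phi=1$. The spectral density is a constant multiple of $(\kappa^2+\|u\|^2)^{-r}$. Hence $|f|_{H^r(\R^d)}\le C\|f\|_{\mathcal H}$, where $|\cdot|_{H^r}$ is the Sobolev--Slobodeckij seminorm.

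Let $\mathcal H_0$ consist of the $f\in\mathcal H$ that are orthogonal in $L^2(Q)$, on every cell $Q$, to all polynomials of degree less than $r$. This is a closed subspace of codimension at most $Ch^{-d}$.

On the unit cube, the Bramble--Hilbert lemma states that some polynomial $P$ of degree less than $r$ satisfies $\|f-P\|_{H^r}\le C|f|_{H^r}$; see \citet{DS80}, who also treat fractional $r$. As $r>d/2$, Sobolev embedding gives $\sup|f-P|\le C|f|_{H^r}$. The $L^2$ projection onto these polynomials is bounded in the supremum norm, so $\sup|f|\le C|f|_{H^r}$ whenever the projection of $f$ vanishes. Rescaling gives $\sup_Qf^2\le Ch^{2\nu}|f|^2_{H^r(Q)}$ for $f\in\mathcal H_0$. The squared seminorm is superadditive over disjoint cells, so
\begin{equation}\label{eq:BH}
\sum_Q\sup_Qf^2\le Ch^{2\nu}\|f\|_{\mathcal H}^2,\qquad f\in\mathcal H_0 .
\end{equation}

Let $\mathcal E:\mathcal H\to\R^N$ be evaluation at the locations, and let $P_0$ be the orthogonal projection onto $\mathcal H_0$. The covariance matrix is $\phi\,\mathcal E\mathcal E^*$. Take $L=\mathcal E(I-P_0)\mathcal E^*$ and $R=\mathcal EP_0\mathcal E^*$. The rank bound is immediate. The norm $\|R_{jj}\|_{\op}$ is the supremum of $\sum_if(\mathbf s_{ji})^2$ over the unit ball of $\mathcal H_0$, and a diagonal entry of $R$ is the supremum of $f(\mathbf s_{ji})^2$ over that ball. Both remaining bounds follow from \eqref{eq:BH}.
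\end{proof}

Call a measure of the form \eqref{eq:a} \emph{admissible} if, for one choice of sign, each $\mu_l$ is a finitely supported probability measure on $E_l^\pm$. For a cell $Q=h(n+[0,1)^d)$ with $n\in\mathbb Z^d$, write $w_Q(a)=h^{-\nu}\int w(h(n+x))\,a(dx)$. Define
\[
\mathcal G_t(a,a')=\iint e^{-\|x-y\|^2/(4t)}\,a(dx)\,a'(dy),\qquad\mathcal G(a,a')=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}\mathcal G_t(a,a')\,dt .
\]

\begin{lemma}[Contrasts]\label{le:contrast}
There are a dyadic $c_0$ and a number $\gamma>0$, depending only on $(d,\nu)$, with the following properties. The coefficients $\alpha_l$ in \eqref{eq:a} exist, are unique and are bounded by a constant. All admissible $a,a'$ satisfy $\gamma\le\mathcal G(a,a')\le C$. For $\phi$ and $\kappa$ in bounded sets and cells $Q,Q'$ at distance $rh$,
\begin{align}
|\Cov(w_Q(a),w_Q(a'))-\phi\,\mathcal G(a,a')|&\le Ch^2,\label{eq:mean}\\
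|\Cov(w_Q(a),w_{Q'}(a'))|&\le C(1+r)^{-2}.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
As $c_0\to0$, the linear system for the $\alpha_l$ converges, uniformly in the $\mu_l$, to the nonsingular interpolation system at $\mathbf x_1,\ldots,\mathbf x_D$. For small $c_0$ the $\alpha_l$ therefore exist, are unique and are bounded. They converge uniformly to the coefficients of a measure $a^0=\delta_{\mathbf x_0}-\sum_l\alpha_l^0\delta_{\mathbf x_l}$, which is nonzero and annihilates polynomials of degree less than $q$.

Let $a$ be any measure of bounded total variation on a unit cube that annihilates these polynomials. By Taylor's theorem, $|\int f\,da|$ is at most $C$ times the largest derivative of $f$ of order $q$ on the cube. The derivatives of order $2q$ of $e^{-\|x\|^2/(4t)}$ are bounded by $Ct^{-q}e^{-\|x\|^2/(8t)}$. Apply the Taylor bound in both variables for $t\ge1$, and bound the kernel directly for $t<1$. For two such measures on unit cubes at distance $r$, this gives
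\begin{equation}\label{eq:Gt}
|\mathcal G_t(a,a')|\le C\min\{1,t^{-q}\}\,e^{-r^2/(8t)} .
\end{equation}
By dominated convergence, $\mathcal G(a,a')\to\mathcal G(a^0,a^0)$ as $c_0\to0$, uniformly over admissible pairs. The limit is positive because the Gaussian kernel is strictly positive definite. Set $\gamma=\mathcal G(a^0,a^0)/2$ and fix $c_0$ small enough.

Substituting $h^2t$ for $t$ in \eqref{eq:matern} gives
\[
\Cov(w_Q(a),w_{Q'}(a'))=\frac\phi{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-\kappa^2h^2t}\,\mathcal G_t(a,a'')\,dt,
\]
where $a''$ is $a'$ translated by the offset between the rescaled cells. For $Q=Q'$, use $1-e^{-\kappa^2h^2t}\le\kappa^2h^2t$, the bound \eqref{eq:Gt} and $q>\nu+1$ to obtain \eqref{eq:mean}. In general, \eqref{eq:Gt} bounds the integral by $C(1+r)^{2\nu-2q}\le C(1+r)^{-2}$, which is \eqref{eq:decay}.
\end{proof}

\end{document}
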